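# Estimating weak ARMA models with regime changes at the optimal rate, up to a logarithm, without stability or invertibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider vector ARMA models whose coefficients depend on an observed regime with finitely many values. The errors are uncorrelated and independent of the regimes, have bounded moments of some order above four, and are strongly mixing at a rate faster than any power. No stability, invertibility, identifiability or compactness condition is imposed, and the initial values are arbitrary. For stationary irreducible Markov regimes, we define an information distance $\ell$ between parameters and construct an estimator such that $\ell(\hat\theta_n,\theta_0)=O_{\mathbb P}(\log n/n)$, uniformly in $\theta_0$. Conversely, two parameters with $\ell\le 1/(4n)$ cannot be reliably distinguished in this model, even with independent Gaussian errors. One estimator thus attains the best possible accuracy at every parameter value, up to a logarithmic factor in the sample size. For scalar models with both orders at least two, the logarithm cannot be removed from the uniform bound. A finite-sample bound is also proved for every deterministic sequence of regimes. Examples show optimal rates governed by a Kesten exponent, by a critical random walk, and by the density of states of the Anderson model.

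## 1. Introduction

In an ARMA model with regime changes (ARMARC), the coefficients at each date are determined by an observed state, such as a type of day or of weather. Francq and Gautier (2004) studied least squares for these models with independent errors; see Azrak and Mélard (2006) for other time-dependent coefficients. Boubacar Maïnassara and Rabehasaina (2020) allowed errors that are only uncorrelated, as in the weak ARMA theory of Francq and Zakoïan (1998). They proved consistency and asymptotic normality of least squares, and left the vector case open.

One attraction of these models is that single regimes may be explosive or non-invertible. The existing theory covers little of this freedom. The results of Boubacar Maïnassara and Rabehasaina (2020) need ergodic regimes and exponentially decaying eighth moments of the products of companion matrices, uniformly on a compact parameter set. Stability conditions also appear for hidden regimes (Boubacar Maïnassara, Bra and Rabehasaina, 2026) and in finite-sample bounds for switched linear systems (Sattar et al., 2021; Rácz, Petreczky and Daróczy, 2025). Such conditions are hard to check, since they bear on the unknown parameter. When they fail, even the rate of convergence can change, as it does for moving averages with unit roots (Davis and Song, 2011).

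This paper asks how accurately a weak ARMARC model can be estimated when no such condition is imposed. We treat vector models of any fixed order with arbitrary initial values. The errors are independent of the regimes, have $4+\nu$ moments and mix sufficiently fast. We define an explicit information distance $L_n(\theta,\vartheta)$ along the observed regimes, and its mean growth rate $\ell(\theta,\vartheta)$. There are three main results.

1. For **every sequence of regimes and every parameter**, one estimator satisfies $L_n(\hat\theta_n,\theta_0)=O_{\mathbb P}(\log n)$ under finitely dependent errors, and $O_{\mathbb P}(\log^2 n)$ under geometric mixing (Theorem 3.4).
2. For stationary irreducible Markov regimes, it satisfies $\ell(\hat\theta_n,\theta_0)=O_{\mathbb P}(\log n/n)$, uniformly in $\theta_0$ (Theorem 3.5).
3. If $L_n\le1/4$, or if $\ell\le 1/(4n)$, the two parameters have Gaussian solutions that no test separates reliably. The logarithm in the second result is necessary for scalar models with both orders at least two (Theorem 3.6).

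With Markov regimes, estimating the whole model under weak errors is therefore no harder than testing between two given parameters under Gaussian errors, up to a factor $\log n$ in the sample size.

Estimation by pairwise tests goes back to Le Cam (1973); see Birgé (2006) and Baraud, Birgé and Sart (2017). Majority votes over blocks come from the median-of-means tournaments of Lugosi and Mendelson (2020). Related ideas are applied to covariance matrices by Depersin (2020) and by Ozminkowski, Jiang and Neykov (2026). Quasi-differencing of persistent series is used by Gorodnichenko, Mikusheva and Ng (2012), and robustness to initial values is studied by Andrews, Li and Zheng (2026). We describe rates by a modulus of continuity, following Donoho and Liu (1991).

Two further ingredients make this approach work for a single, possibly explosive, trajectory. First, we compare two parameters only through those linear combinations of the data that are free of initial values under both. The resulting information is additive over time up to a bounded error. Second, we cut time into blocks of equal information, separately for each pair of parameters. This lets the test use rare episodes that carry most of the information.

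Section 2 gives the model. Section 3 defines the estimator and states the main results. Section 4 computes rates in three examples, and Section 5 concludes. The results of Sections 2 and 3 are proved in the appendix.

## 2. Model and assumptions

Let $(\Delta_t)_{t\ge1}$ take values in a set $\mathcal S$ with $K$ elements. Fix $d\ge1$ and $p,q\ge0$, and put $r=\max(p,q,1)$. We observe $(X_t,\Delta_t)$ for $1\le t\le n$, where $X_t\in\mathbb R^d$ satisfies
$$
X_t-\sum_{i=1}^pA_i(\Delta_t)X_{t-i}=\sum_{j=0}^qB_j(\Delta_t)\eta_{t-j},\qquad t>r. \tag{1}
$$
Any process satisfying (1) is called a *solution*. The values $X_1,\dots,X_r$ are unrestricted, and may depend on the whole sequences $(\eta_t)$ and $(\Delta_t)$. Causal, noncausal, integrated and explosive solutions are all included.

The parameter $\theta$ lists the $K(p+q+1)d^2$ entries of the matrices $A_i(s)$ and $B_j(s)$. Its true value $\theta_0$ belongs to a semialgebraic subset $\Theta$ of
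$$
\Theta_{\max}=\{\theta:\ \det B_0(s)\ne0\text{ for all }s\in\mathcal S\}.
$$
The choice $\Theta=\Theta_{\max}$ is allowed. The model of Boubacar Maïnassara and Rabehasaina (2020) is the case $d=1$, $B_0(s)=\sigma$, $B_j(s)=-\sigma b_j(s)$.

Let $\alpha(j)$ be the supremum over $t$ of the strong mixing coefficient between $\sigma(\eta_u,u\le t)$ and $\sigma(\eta_u,u\ge t+j)$. A prime denotes transposition. We use the following assumptions.

**(A1)** The process $(\eta_t)$ is independent of $(\Delta_t)$, with $\mathbb E\eta_t=0$ and $\mathbb E\eta_t\eta_u'=\mathbb 1_{[t=u]}\mathrm{Id}$.

**(A2)** For some $\nu>0$, $\sup_t\mathbb E\|\eta_t\|^{4+\nu}<\infty$ and $\sum_j j^2\alpha(j)^{\nu/(4+\nu)}<\infty$.

**(A3)** The process $(\Delta_t)$ is a stationary irreducible Markov chain.

**(A4)** For every $u>0$, $\alpha(j)=O(j^{-u})$.

The errors need not be stationary, nor form a martingale difference. Assumptions (A2) and (A4) hold for geometrically mixing noises with $4+\nu$ bounded moments. We write $\|\cdot\|_F$ for the Frobenius norm, and $C,c$ for positive constants that may change from line to line.

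**Lemma 2.1.** *Under (A1) and (A2) there is a constant $c_\eta$, depending only on $d$, $\nu$ and the bounds in (A2), such that*
$$\operatorname{Var}(\eta'M\eta)\le c_\eta\|M\|_F^2$$
*for every finite stretch $\eta=(\eta_u',\dots,\eta_v')'$ and every deterministic symmetric matrix $M$.*

## 3. Main results

### 3.1. The information distance

Put
$$
\varphi(\lambda)=\Big(\frac{\lambda-1}{\lambda+1}\Big)^2=\varphi(1/\lambda),\qquad \lambda>0 .
$$
For positive definite quadratic forms $Q,\tilde Q$ on a finite-dimensional space $V$, let
$$\mathcal L(Q,\tilde Q;V)=\sum_i\varphi(\lambda_i),$$
where the $\lambda_i$ are the eigenvalues of $\tilde Q$ relative to $Q$ on $V$.

Let $I=(u,v]$ be an interval of positive integers, and let $X_I,\eta_I\in\mathbb R^{d|I|}$ stack the variables dated in $I$. Write the two sides of (1) for $t\in I$ and delete the terms dated before $I$. This defines invertible, block lower triangular matrices $\mathbf A=\mathbf A_I(\theta)$ and $\mathbf B=\mathbf B_I(\theta)$. Set
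$$
\Gamma_I(\theta)=\mathbf A^{-1}\mathbf B\mathbf B'(\mathbf A^{-1})',\qquad
V_I(\theta)=\{\mathbf A'y:\ y_t=0\text{ for }t\le u+r\}.
$$
No term is deleted from the rows with $t>u+r$. Hence every solution with parameter $\theta$ satisfies
$$
x'X_I=x'\mathbf A^{-1}\mathbf B\eta_I\qquad\text{for all }x\in V_I(\theta). \tag{2}
$$
Given the regimes, this variable has variance $x'\Gamma_I(\theta)x$, whatever the initial values.

For two parameters define
$$
W_I=V_I(\theta)\cap V_I(\vartheta),\qquad
L_I(\theta,\vartheta)=\mathcal L\big(\Gamma_I(\theta),\Gamma_I(\vartheta);W_I\big).
$$
We write $L_n=L_{(0,n]}$, and $\bar L_n$ for the same quantity computed on all of $\mathbb R^{dn}$. Both are symmetric in $(\theta,\vartheta)$ and depend on the data only through the regimes.

### 3.2. Preliminary results

**Lemma 3.1.** *The functional $\mathcal L$ has the following properties.*

1. *If $W\subset V$ has codimension $j$, then $\mathcal L(Q,\tilde Q;W)\le\mathcal L(Q,\tilde Q;V)\le\mathcal L(Q,\tilde Q;W)+2j$.*
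2. *It is additive over direct sums that are orthogonal for both forms.*
3. *$\mathcal L(Q_1,Q_3;V)\le4\mathcal L(Q_1,Q_2;V)+4\mathcal L(Q_2,Q_3;V)$.*

**Proposition 3.2.** *Let $c_0=4dr$. For all parameters, all regimes and all adjacent intervals $I,J$,*
$$
L_I+L_J\le L_{I\cup J}\le L_I+L_J+c_0,\qquad L_n\le\bar L_n\le L_n+c_0. \tag{3}
$$
*If $(\Delta_t)$ is stationary, the limit $\ell(\theta,\vartheta)=\lim_n n^{-1}\mathbb EL_n(\theta,\vartheta)$ exists and satisfies*
$$
\mathbb EL_n\le n\ell\le\mathbb EL_n+c_0\qquad\text{for all }n. \tag{4}
$$
*The function $\ell$ is lower semicontinuous, and $\ell(\theta_1,\theta_3)\le4\ell(\theta_1,\theta_2)+4\ell(\theta_2,\theta_3)$.*

*For two scalar models with regime-independent coefficients, no roots on the unit circle, and spectral densities $f,\tilde f$,*
$$
\ell=\frac1{2\pi}\int_{-\pi}^{\pi}\Big(\frac{f-\tilde f}{f+\tilde f}\Big)^2. \tag{5}
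$$

With Markov regimes, a large mean information cannot come from an unlikely event alone.

**Lemma 3.3.** *Assume (A3), and let $h>0$ and $m\ge1$. If $\mathbb P(L_m(\theta,\vartheta)\ge h\mid\Delta_1=s)\le1/2$ for all $s$, then $\ell(\theta,\vartheta)\le(2h+7c_0)/m$.*

### 3.3. The estimator

Fix $\theta,\vartheta$ and $I$. Choose a basis $(x_i)$ of $W_I$ that is orthonormal for $\Gamma=\Gamma_I(\theta)$ and orthogonal for $\tilde\Gamma=\Gamma_I(\vartheta)$, and put $\lambda_i=x_i'\tilde\Gamma x_i$. Define
$$
T_I(\theta,\vartheta)=\sum_i\frac{\lambda_i-1}{\lambda_i+1}\Big\{\frac{(x_i'X_I)^2}{\lambda_i+1}-\frac12\Big\}.
$$
Negative values favour $\theta$. Let $\Pi$ be the Euclidean projection on $W_I$, and let
$$R=\{\Pi(\Gamma+\tilde\Gamma)\Pi+\mathrm{Id}-\Pi\}^{-1}\Pi=\sum_i\frac{x_ix_i'}{1+\lambda_i}.$$
Then
$$
T_I=X_I'R(\tilde\Gamma-\Gamma)RX_I-\tfrac12\operatorname{tr}\{R(\tilde\Gamma-\Gamma)\},\qquad
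L_I=\operatorname{tr}\big[\{R(\tilde\Gamma-\Gamma)\}^2\big]. \tag{6}
$$
So $T_I$ does not depend on the basis, and $T_I(\vartheta,\theta)=-T_I(\theta,\vartheta)$.

The procedure uses three positive integers: a number of votes $k$, an information level $h$ and a gap $g$. They must satisfy
$$
k=\lceil C_0\log n\rceil,\qquad h\ge\max(4,256c_\eta),\qquad \alpha(g)\le8^{-k}. \tag{7}
$$
The constant $C_0$ depends only on $(d,p,q,K)$ and is specified in Appendix A.2. One can take $g$ bounded for finitely dependent errors, and $g=O(\log n)$ for geometrically mixing errors. Under (A4), $g=\lfloor\sqrt n\rfloor$ is admissible for large $n$.

For a pair $(\theta,\vartheta)$, put $v_0=-g$ and define successively
$$
I_j=(v_{j-1}+g,\,v_j],\qquad v_j=\min\{v\le n:\ L_{(v_{j-1}+g,\,v]}(\theta,\vartheta)\ge h\}, \tag{8}
$$
for as long as this is possible. The pair is *separated* if $I_1,\dots,I_k$ exist. We say that $\theta$ *beats* $\vartheta$ if the pair is separated and $T_{I_j}(\theta,\vartheta)<0$ for more than $k/2$ of the indices $j\le k$. Let
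$$
\mathcal C_n=\{\theta\in\Theta:\ \text{no }\vartheta\in\Theta\text{ beats }\theta\}.
$$
The estimator $\hat\theta_n$ is any point of $\mathcal C_n$, or a fixed point of $\Theta$ if $\mathcal C_n$ is empty. Given the regimes, the condition $\theta\in\mathcal C_n$ is semialgebraic in $\theta$ and the data. A Borel choice therefore exists (van den Dries, 1998, Chapter 6).

### 3.4. Upper bounds

**Theorem 3.4 (Arbitrary regimes).** *Assume (A1), (A2) and (7). Fix $n\ge2$, any $\theta_0\in\Theta$, any sequence of regimes and any solution. With probability at least $1-n^{-2}$, $\theta_0$ beats every parameter from which it is separated. On this event,*
$$
\theta_0\in\mathcal C_n\qquad\text{and}\qquad\sup_{\theta\in\mathcal C_n}L_n(\theta,\theta_0)\le k(h+dg+3c_0).
$$

The regimes may be periodic, or may occur in a single episode and never return.

**Theorem 3.5 (Markov regimes).** *Assume (A1)–(A3) and (7), with $g\le\sqrt n$. There are a constant $C_1$, depending only on $(d,p,q,K)$, and an integer $n_0$, depending also on the transition matrix, with the following property. For all $n\ge n_0$, all $\theta_0\in\Theta$ and all solutions,*
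$$
\mathbb P\Big(\theta_0\in\mathcal C_n\ \text{ and }\ \sup_{\theta\in\mathcal C_n}\ell(\theta,\theta_0)\le\frac{C_1h\log n}{n}\Big)\ge1-\frac2{n^2}.
$$

Both theorems bound the error of $\hat\theta_n$. They also show that $\mathcal C_n$ is a confidence region whose coverage is uniform over $\Theta$.

### 3.5. Lower bounds and optimal rates

A solution is called *Gaussian* if $(\eta_t)$ is iid $\mathcal N(0,\mathrm{Id})$ and independent of the regimes.

**Theorem 3.6.**

1. *Fix $n$, a sequence of regimes and $\theta,\vartheta\in\Theta_{\max}$. There are Gaussian solutions for $\theta$ and for $\vartheta$ under which the laws of the observations are within total variation distance $L_n(\theta,\vartheta)^{1/2}$. For stationary regimes, the same holds with the bound $\{n\ell(\theta,\vartheta)\}^{1/2}$.*
2. *Let $d=1$, $p,q\ge2$, $\Theta=\Theta_{\max}$, and let the regimes be stationary. There is $c>0$ such that, for all large $n$, every estimator $\tilde\theta_n$ satisfies*
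$$\mathbb P\{\ell(\tilde\theta_n,\theta_0)\ge c\log n/n\}\ge1/2$$
*for some $\theta_0$ and some stationary Gaussian solution.*

Let $\Phi:\Theta\to\mathbb R^j$ be a quantity of interest, such as a group of coefficients. Define its modulus at $\theta_0$ by
$$
\omega(t)=\sup\{\|\Phi(\theta)-\Phi(\theta_0)\|:\ \theta\in\Theta,\ \ell(\theta,\theta_0)\le t\}.
$$

**Corollary 3.7 (Optimal rate at every parameter).** *Assume (A1)–(A4). Take $k$ and a fixed $h$ as in (7), and $g=\lfloor\sqrt n\rfloor$. Let $\theta_0\in\Theta$.*

1. *For every solution, almost surely for all large $n$,*
$$\|\Phi(\hat\theta_n)-\Phi(\theta_0)\|\le\omega(C_1h\log n/n).$$
2. *For every $n$ and $\rho<\omega(1/(4n))$ there is $\theta\in\Theta$, with $\ell(\theta,\theta_0)\le1/(4n)$, such that the following holds. Every estimator of $\Phi$ errs by at least $\rho/2$, with probability at least $1/4$, under some Gaussian solution for $\theta_0$ or for $\theta$.*
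3. *If $\Theta$ is compact and $\ell(\theta,\theta_0)>0$ for all $\theta\ne\theta_0$, then $\hat\theta_n\to\theta_0$ almost surely. If $\ell(\theta,\theta_0)=0$, then for every $n$ the two parameters have solutions under which the observations have the same law.*

**Remark 3.8.** The two-point bound concerns the model of Section 2, where initial values are free. Knowledge of the initial values can allow faster estimation, for example in an explosive autoregression started at zero. When $p=0$, the proof shows that the bound also applies to $(X_{r+1},\dots,X_n)$ from the ordinary Gaussian moving average.

If no bound on $c_\eta$ is known, one may take $h=\lceil\log\log n\rceil$, at the cost of that factor.

## 4. Examples

In this section $d=1$, and we work in the setting of Corollary 3.7. Constants may depend on $\theta_0$, on $\Theta$ and on the laws of the regimes and errors.

### 4.1. Models of arbitrary order

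Consider the model of Boubacar Maïnassara and Rabehasaina (2020). Its polynomials are $a_s(z)=1-\sum_ia_i(s)z^i$ and $b_s(z)=1-\sum_jb_j(s)z^j$, and its scale $\sigma>0$ is common to all regimes. Let $z_1,\dots,z_{K(p+q)}$ be the inverse roots of all the true polynomials $a_s^0,b_s^0$. Consider the condition
$$
z_i\neq0\ \text{ for all }i,\qquad \prod_iz_i^{e_i}\ne\pm1\ \text{ for all }e\in\{-1,0,1\}^{K(p+q)}\setminus\{0\}. \tag{9}
$$
It says that a certain nonzero symmetric polynomial in the $z_i$ does not vanish, so it holds for almost every $\theta_0$. The roots may lie on either side of the unit circle.

**Theorem 4.1.** *Suppose that $K\ge2$, that $\mathbb P(\Delta_2=s\mid\Delta_1=s)>0$ for all $s$, that $\Theta$ is compact and that (9) holds. Then $\|\hat\theta_n-\theta_0\|=O(\sqrt{\log n/n})$ almost surely.*

*Proof.* Consider the trigonometric polynomials
$$F_s(\theta)=\sigma^2|b_sa_s^0|^2-\sigma_0^2|b_s^0a_s|^2,$$
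of degree at most $p+q$. Let $m=2p+q+r+1$ and suppose that $\Delta_1=\dots=\Delta_m=s$. Apply the filter $ua_sa_s^0$ to $X$ at date $m$, where $u$ is a polynomial of degree at most $p+q$.

The resulting linear form belongs to $W_{(0,m]}$. Its variances under $\theta$ and $\theta_0$ are bounded on $\Theta$ and differ by $(2\pi)^{-1}\int|u|^2F_s$. The choices $u=1$ and $u=1+z^j$ recover all coefficients of $F_s$. Lemma 3.1 and (4) give
$$\ell(\theta,\theta_0)\ge c\sum_s\|F_s(\theta)\|^2.$$
It remains to show that $F=(F_s)$ vanishes only at $\theta_0$ and has an injective derivative there. Compactness then gives $\ell\ge c\|\theta-\theta_0\|^2$, and Corollary 3.7 applies.

If $F_s(\theta)=0$, the rational function $\sigma^2b_s(z)b_s(1/z)/\{a_s(z)a_s(1/z)\}$ equals its true value. By (9), the numbers $z_i^{\pm1}$ are all distinct. So $a_s,b_s$ arise from $a_s^0,b_s^0$ by replacing some of the $z_i$ by $1/z_i$. It follows that $\sigma^2/\sigma_0^2=\prod z_i^{2e_i}$, where $e_i=\pm1$ at the replaced roots of regime $s$ and $e_i=0$ elsewhere. Comparing two regimes and using (9) shows that no root is replaced. Thus $\theta=\theta_0$.

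Now let $(\dot a,\dot b,\dot\sigma)$ be in the kernel of the derivative. The function $G=\dot b_s/b_s^0-\dot a_s/a_s^0$ satisfies
$$G(z)+G(1/z)=-2\dot\sigma/\sigma_0.$$
The two terms on the left have no common pole, and $G$ is bounded at infinity. Hence $G\equiv G(0)=0$ and $\dot\sigma=0$. Since $a_s^0$ and $b_s^0$ are coprime and of full degree, and $\dot a_s(0)=\dot b_s(0)=0$, we get $\dot a_s=\dot b_s=0$. $\square$

### 4.2. First-order models with independent regimes

Let the regimes be iid, and consider either of the models
$$
X_t-a(\Delta_t)X_{t-1}=\sigma\eta_t,\qquad X_t=\sigma\{\eta_t-a(\Delta_t)\eta_{t-1}\},
$$
with $(a,\sigma)\in\mathbb R^K\times(0,\infty)$ unknown. Suppose that the true values $a^0(s)$ are nonzero and that $|a^0(s)|$ is not constant in $s$. Let $\gamma=\mathbb E\log|a^0(\Delta_1)|$. When $\gamma\ne0$, let
$$
\kappa=\sup\{u\ge0:\ \mathbb E|a^0(\Delta_1)|^{-u\,\mathrm{sign}(\gamma)}\le1\}\in(0,\infty].
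$$
The same quantities govern random walks in random environment (Kesten, Kozlov and Spitzer, 1975; Sinai, 1982).

**Theorem 4.2.** *For $\Phi(\theta)=a$ and $t\to0$,*
$$
\omega(t)=t^{1/\min(2,\kappa)+o(1)}\quad\text{if }\gamma\ne0,\qquad
e^{-C/\sqrt t}\le\omega(t)\le e^{-c/\sqrt t}\quad\text{if }\gamma=0 .
$$

For either sign of $\gamma$, the estimator therefore attains the optimal rate $n^{-1/\min(2,\kappa)+o(1)}$. At $\gamma=0$ its error is at most $\exp(-c\sqrt{n/\log n})$, against a lower bound $\exp(-C\sqrt n)$.

*Proof.* Since $\varphi(\lambda)=\varphi(1/\lambda)$, we may compute $\bar L_n$ for the autoregression from the inverse covariance forms
$$
Q_\theta(x)=\sigma^{-2}\sum_{t=1}^n\{x_t-a(\Delta_t)x_{t-1}\}^2,\qquad x_0=0 .
$$
The covariance forms of the moving average are the same after reversing time and replacing $\sigma$ by $1/\sigma$. So it suffices to treat the autoregression. Write $\ell=\ell(\theta,\theta_0)$ and $\delta=\max_s|a(s)-a^0(s)|$.

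*Step 1: a quadratic lower bound.* To some words $w\in\mathcal S^m$, attach a nonzero vector $x^w\in\mathbb R^m$ with $x^w_m=0$. Cut time into blocks of length $m$, and place $x^w$ on each block whose regimes spell $w$. These vectors are orthogonal for both forms. By Lemma 3.1,
$$
\ell\ge\frac1m\sum_w\mathbb P(w)\,\varphi\Big(\frac{Q_\theta(x^w)}{Q_{\theta_0}(x^w)}\Big). \tag{10}
$$
Put $y_s=a(s)/\sigma^2$ and $z_s=\{1+a(s)^2\}/\sigma^2$. On constant words, the vectors $(1,0)$ and $(1,1,0)$ give $Q_\theta=z_s$ and $Q_\theta=2z_s-2y_s$. So when $\ell$ is small, $(y,z)$ is within $C\sqrt\ell$ of its true value.

Choose $s,s'$ with $|a^0(s)|\ne|a^0(s')|$. The identities $\sigma^{-2}=(y_s^2-y_{s'}^2)/(z_s-z_{s'})$ and $a=\sigma^2y$ yield
$$
\|\theta-\theta_0\|\le C\sqrt\ell\qquad\text{whenever $\ell$ is small.} \tag{11}
$$

*Step 2: rare episodes.* By (11), we may assume that $\delta>0$ is small and that $\sigma\le2\sigma_0$. Let $s$ attain the maximum defining $\delta$. For a word $u$ write $P(u)=\prod_i|a^0(u_i)|$. Fix a large constant $\Lambda$, and consider words $w=(s,u,s,v)$ of length $m$, with $u,v$ of prescribed positive lengths and
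$$P(u)\ge\Lambda/\delta,\qquad P(v)\le\delta/\Lambda.$$
Put $x_1=1$, $x_t=a^0(w_t)x_{t-1}$ for $1<t<m$, and $x_m=0$. Then
$$
\sigma_0^2Q_{\theta_0}(x)=1+\{P(u)a^0(s)P(v)\}^2\le\{1+a^0(s)^2\}\frac{\delta^2P(u)^2}{\Lambda^2},
\qquad \sigma^2Q_\theta(x)\ge\delta^2P(u)^2 .
$$
For $\Lambda$ large, the ratio in (10) is at least $3$. Hence
$$
\ell\ge\frac cm\,\mathbb P\{P(u)\ge\Lambda/\delta\}\,\mathbb P\{P(v)\le\delta/\Lambda\}.
$$

Suppose that $\gamma<0$ and $\kappa<\infty$, and let $\mu=\mathbb E\{|a^0(\Delta_1)|^\kappa\log|a^0(\Delta_1)|\}>0$. Give $u$ the length $\lceil\log(\Lambda/\delta)/\mu\rceil$ and $v$ the length $\lceil2\log(\Lambda/\delta)/|\gamma|\rceil$. The first probability is $\delta^{\kappa+o(1)}$ by Cramér's theorem, and the second tends to one. Thus $\ell\ge\delta^{\kappa+o(1)}$. For $\gamma>0$, exchange the roles of $u$ and $v$.

For $\gamma=0$, give both words the length $\lceil\log^2\delta\rceil$. The central limit theorem gives $\ell\ge c/\log^2\delta$. Together with (11), these estimates prove the upper bounds on $\omega$.

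*Step 3: upper bounds on $\ell$.* Take $\sigma=\sigma_0$, and put $P_{u,t}=\prod_{u<i\le t}a^0(\Delta_i)$. Let $x\in\mathbb R^m$ satisfy $x_1=x_m=0$, and put $y=\mathbf A_{(0,m]}(\theta_0)x$. Then
$$
x_t=\sum_{u\le t}P_{u,t}\,y_u=-\sum_{u>t}y_u/P_{t,u}.
$$
Write $x=Gy$, using the first formula if $\gamma\le0$ and the second if $\gamma>0$. The matrix $G$ does not depend on $\Delta_1$.

On this subspace of codimension two, the forms are $\sigma_0^{-2}\|y\|^2$ and $\sigma_0^{-2}\|y-DGy\|^2$, where $D$ has operator norm at most $\delta$. If $\delta\|G\|_F\le1/2$, the relative eigenvalues satisfy $\sum(\lambda_i-1)^2\le(5/4)^2$. Lemma 3.1 then gives $L_m\le\bar L_m<6$. By Lemma 3.3,
$$
\mathbb P(\delta\|G\|_F>1/2)\le1/2\quad\Longrightarrow\quad\ell\le C/m .
$$

If $\gamma\neq0$ and $0<\rho<\min(2,\kappa)$, then $\mathbb E\|G\|_F^\rho\le\sum_{t,u}\mathbb E|G_{tu}|^\rho\le C_\rho m$. Taking $m=\lfloor c_\rho\delta^{-\rho}\rfloor$ gives $\ell=O(\delta^\rho)$.

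If $\gamma=0$, take $m=\lfloor c\log^2\delta\rfloor$ with $c$ small. By Kolmogorov's maximal inequality, with probability at least $1/2$ all $|P_{u,t}|$ are at most $\delta^{-1/2}$. Then $\delta\|G\|_F\le m\delta^{1/2}\le1/2$ for small $\delta$, so $\ell\le C/\log^2\delta$. This proves the lower bounds on $\omega$. $\square$

### 4.3. A second-order moving average

Let the regimes be iid, let $v:\mathcal S\to\mathbb R$ be known, and consider
$$
X_t=\eta_t+\{v(\Delta_t)-\theta\}\eta_{t-1}+\eta_{t-2},\qquad\theta\in\mathbb R .
$$
Let $H_n$ be the tridiagonal matrix with diagonal $(v(\Delta_t))_{t\le n}$ and ones next to the diagonal. This is the Anderson model. Its mean empirical spectral distribution converges weakly to a compactly supported law $\mu$, the density of states (Pastur and Figotin, 1992).

**Theorem 4.3.** *For $\theta\ne\theta_0$,*
$$
\ell(\theta,\theta_0)=\int\Big\{\frac{(x-\theta)^2-(x-\theta_0)^2}{(x-\theta)^2+(x-\theta_0)^2}\Big\}^2\mu(dx).
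$$
*If the local dimension $\beta=\lim_{\delta\to0}\log\mu([\theta_0-\delta,\theta_0+\delta])/\log\delta$ exists in $(0,\infty]$, then $\omega(t)=t^{1/\min(2,\beta)+o(1)}$ for $\Phi(\theta)=\theta$. Moreover, for $\mu$-almost every $\theta_0$, $|\hat\theta_n-\theta_0|=O(\log n/n)$ almost surely.*

Even in this one-parameter model, the optimal rate depends on the fine structure of a spectral measure. The estimator adapts to that structure without knowing it.

*Proof.* Let $\psi$ denote the integrand. On vectors with $y_1=y_2=y_n=0$, we have $y'\Gamma_{(0,n]}(\theta)y=\|(H_n-\theta)y\|^2$. The eigenvalues of $H_n$ are simple, so at most two of them lie in $\{\theta,\theta_0\}$. Discarding the corresponding eigenvectors and using Lemma 3.1 gives $\bar L_n=\operatorname{tr}\psi(H_n)+O(1)$. Since $\psi$ is bounded and continuous, the formula follows.

The law $\mu$ has variance at least $2$. Hence $\ell$ is positive and continuous on $\{\theta\ne\theta_0\}$, and it tends to one at infinity. Only small values of $\delta=|\theta-\theta_0|$ therefore matter. We have
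$$
\tfrac12\mathbb 1_{[|x-\theta_0|\le\delta/4]}\le\psi(x)\le\min\{1,\,2\delta^2/(x-\theta_0)^2\}.
$$
Also $\delta^{-2}\psi(x)\to(x-\theta_0)^{-2}$, so $\ell\ge c\delta^2$ by Fatou's lemma. A dyadic decomposition of the integral now gives $\ell=\delta^{\min(2,\beta)+o(1)}$.

Finally, the differentiation theorem for measures gives $\liminf_{\delta\to0}\delta^{-1}\mu([\theta_0-\delta,\theta_0+\delta])>0$ for $\mu$-almost every $\theta_0$. At such points $\ell\ge c\min(1,\delta)$, and Corollary 3.7 applies. $\square$

## 5. Conclusion

Under (A1)–(A4), and with free initial values, the function $\ell$ determines what can be learned about a weak ARMARC model. It gives the exact identifiability condition and, up to a logarithm in the sample size, the optimal rate at every parameter. Stability and invertibility affect that rate, but are not needed to attain it.

The estimator is a theoretical construction, and we give neither a practical algorithm nor a limit distribution. We also need faster mixing of the errors than Boubacar Maïnassara and Rabehasaina (2020), and their rate has no logarithm where it applies. It remains open whether one procedure can avoid the logarithm at every identifiable parameter.

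## Appendix A. Proofs

### A.1. Proofs of the preliminary results

**Proof of Lemma 2.1.** This is a standard cumulant argument (compare Andrews, 1991). Index the scalar coordinates of $\eta$ by $a,b,e,f$. Then
$$
\operatorname{Var}(\eta'M\eta)=2\|M\|_F^2+\sum M_{ab}M_{ef}\operatorname{cum}(a,b,e,f)
\le\Big\{2+\sup_a\sum_{b,e,f}|\operatorname{cum}(a,b,e,f)|\Big\}\|M\|_F^2 .
$$
Order the four dates, and let $j$ be the largest gap between consecutive ones. If $j\ge1$, then by (A1) the cumulant equals the covariance between the product of the variables before that gap and the product of those after it. By the inequality of Davydov (1968), this is $O(\alpha(j)^{\nu/(4+\nu)})$. For $j=0$ the cumulant is bounded. For fixed $a$, there are $O((j+1)^2)$ triples with largest gap $j$. Assumption (A2) completes the proof. $\square$

**Proof of Lemma 3.1.** Put $\varphi_+(\lambda)=\varphi(\max(\lambda,1))$. This function is nondecreasing, takes values in $[0,1]$, and satisfies $\varphi(\lambda)=\varphi_+(\lambda)+\varphi_+(1/\lambda)$. List eigenvalues in decreasing order.

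Interlacing gives $\lambda_i(V)\ge\lambda_i(W)\ge\lambda_{i+j}(V)$. So passing from $V$ to $W$ lowers $\sum\varphi_+(\lambda_i)$ by an amount in $[0,j]$. Exchanging the forms handles $\sum\varphi_+(1/\lambda_i)$. This proves Point 1. Point 2 is immediate.

The min-max principle gives $\lambda_{2i-1}(Q_3/Q_1)\le\lambda_i(Q_3/Q_2)\lambda_i(Q_2/Q_1)$. Since $\varphi_+(\lambda)^{1/2}=\tanh(\frac12\log^+\lambda)$, we have $\varphi_+(\lambda\mu)\le2\varphi_+(\lambda)+2\varphi_+(\mu)$. The sum over all indices is at most twice the sum over odd indices. Together with the same argument for reciprocals, this proves Point 3. $\square$

**Proof of Proposition 3.2.** Let $x=\mathbf A_I'y\in V_I(\theta)$, and extend $x$ and $y$ by zero to $I\cup J$. Only complete rows are involved. Hence $x=\mathbf A_{I\cup J}'y$, and $\mathbf B_{I\cup J}'y$ is the extension of $\mathbf B_I'y$ by zero. Since $x'\Gamma x=\|\mathbf B'y\|^2$, the spaces $V_I(\theta)$ and $V_J(\theta)$ embed isometrically and orthogonally in $V_{I\cup J}(\theta)$. Their sum has codimension at most $dr$.

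The same holds for $\vartheta$. Therefore $W_I\oplus W_J$ is orthogonal for both forms, and has codimension at most $2dr$ in $W_{I\cup J}$. Also $W_{(0,n]}$ has codimension at most $2dr$ in $\mathbb R^{dn}$. Lemma 3.1 gives (3).

Under stationarity, $\mathbb EL_n$ is superadditive and $\mathbb EL_n+c_0$ is subadditive. Fekete's lemma gives (4). It follows that
$$\ell=\lim_n n^{-1}\mathbb E\bar L_n=\sup_n n^{-1}(\mathbb E\bar L_n-c_0).$$
Each $\mathbb E\bar L_n$ is continuous in the parameters, so $\ell$ is lower semicontinuous. The relaxed triangle inequality follows from Lemma 3.1.

In the setting of (5), the matrices $\mathbf A,\mathbf B,\tilde{\mathbf A},\tilde{\mathbf B}$ of the two models are lower triangular Toeplitz matrices, and so commute. The substitution $x=(\mathbf A\tilde{\mathbf A})'y$ turns the forms into $\|(\tilde{\mathbf A}\mathbf B)'y\|^2$ and $\|(\mathbf A\tilde{\mathbf B})'y\|^2$. These agree with their circulant versions when the first $p+q$ coordinates of $y$ vanish. Hence $\bar L_n=\sum_{j=1}^n\varphi\{(f/\tilde f)(2\pi j/n)\}+O(1)$, which gives (5). $\square$

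**Lemma A.1.** *Run the construction (8) with any $h>0$ and $g\ge0$.*

1. *If it produces exactly $j$ intervals, then $L_n\le(j+1)(h+dg+3c_0)$.*
2. *If $(0,n]$ contains $k$ disjoint intervals with $L_I\ge h$, with at least $g$ dates between consecutive ones, then it produces at least $k$ intervals.*

*Proof.* A single date has $L=0$. By minimality of $v_i$ and (3), $L_{I_i}\le h+c_0$. Each of the at most $j$ gaps has $L\le dg$, and the final remainder has $L<h$. Joining these pieces with (3) costs at most $2jc_0$. This proves Point 1.

By (3), $L_I$ increases with $I$. By induction, $v_i$ is then at most the right endpoint of the $i$th given interval. This proves Point 2. $\square$

**Proof of Lemma 3.3.** Run (8) on $(0,m]$ with $g=0$, and let $N$ be the number of intervals produced. The $v_j$ are stopping times. An interval can follow $I_j$ only if $L_{(v_j,v_j+m]}\ge h$. By the strong Markov property, this has conditional probability at most $1/2$.

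Thus $\mathbb P(N\ge j)\le2^{-j}$ and $\mathbb EN\le1$. Lemma A.1 gives $\mathbb EL_m\le2(h+3c_0)$, and (4) concludes. $\square$

### A.2. Proof of Theorem 3.4

Fix the regimes and $\theta_0$. Write $L_I(\theta)=L_I(\theta_0,\theta)$.

**Lemma A.2.** *For every solution with parameter $\theta_0$,*
$$
T_I(\theta_0,\theta)=Z_I(\theta)-\tfrac12L_I(\theta),\qquad Z_I(\theta)=\eta_I'M_I(\theta)\eta_I-\operatorname{tr}M_I(\theta).
$$
*Here $M_I(\theta)$ is a deterministic symmetric matrix of operator norm at most one, and $\|M_I(\theta)\|_F^2\le L_I(\theta)$.*

*Proof.* Let $U=\mathbf A_I(\theta_0)^{-1}\mathbf B_I(\theta_0)$, and use the basis of Section 3.3. The vectors $e_i=U'x_i$ are orthonormal, and $x_i'X_I=e_i'\eta_I$ by (2). The quadratic part of $T_I$ is therefore $\eta_I'M_I\eta_I$, where
$$
M_I=U'R(\tilde\Gamma-\Gamma)RU=\sum_i\frac{\lambda_i-1}{(\lambda_i+1)^2}\,e_ie_i'. \tag{12}
$$
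The norm bounds follow. The identity
$$\frac{\lambda-1}{(\lambda+1)^2}-\frac{\lambda-1}{2(\lambda+1)}=-\frac12\varphi(\lambda)$$
gives the decomposition. $\square$

The matrices $M_I(\theta)$ can vary extremely fast with $\theta$, and can be discontinuous. The next lemma shows that there are nevertheless only polynomially many essentially different ones.

**Lemma A.3.** *Let $n\ge2$ and $\varepsilon=1/(6d^2n^4)$. There is a constant $D$, depending only on $(d,p,q,K)$, and a partition of $\Theta$ into at most $n^D$ cells with the following property. If $\theta,\theta^*$ lie in the same cell, then for every interval $I\subset(0,n]$:*

- *$\lfloor L_I(\theta)\rfloor=\lfloor L_I(\theta^*)\rfloor$;*
- *the entries of $M_I(\theta)$ and $M_I(\theta^*)$ differ by at most $\varepsilon$.*

*Proof.* We use the theorem of Warren (1968), in the form given by Goldberg and Jerrum (1995). It states that $S\ge N$ real polynomials of degree at most $e$ in $N$ variables realize at most $(CeS/N)^N$ sign vectors in $\{-,0,+\}^S$, where $C$ is an absolute constant.

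The entries of $\mathbf A_I(\theta)^{-1}$ and $\Gamma_I(\theta)$ are polynomials in $\theta$ of degree $O(n)$. The space $V_I(\theta)$ is the orthogonal complement of the first $d\min(r,|I|)$ columns of $\mathbf A_I(\theta)^{-1}$. So $W_I^\perp$ is spanned by at most $2dr$ polynomial vectors.

For a subset $J$ of these vectors, let $G_J$ be the matrix they form. The signs of the polynomials $\det G_J'G_J$ determine the first subset $J$, in a fixed order, that is a basis of $W_I^\perp$. Where $J$ is selected,
$$\Pi=\mathrm{Id}-G_J(G_J'G_J)^{-1}G_J'.$$
By (6), (12) and Cramer's rule, $L_I$ and every entry of $M_I$ are there ratios $P/Q$ of polynomials of degree $O(n^2)$, with $Q\ne0$.

For all $I$ and $J$, collect the following polynomials:

- $\det G_J'G_J$ and all the denominators $Q$;
- $P-jQ$ for integers $0\le j\le dn$, where $P/Q$ represents $L_I$;
- $P-j\varepsilon Q$ for integers $|j|\le1/\varepsilon$, where $P/Q$ represents an entry of $M_I$.

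There are $O(n^8)$ of them. Take as cells the subsets of $\Theta$ on which all their signs are constant. The stated property holds because $0\le L_I\le dn$ and the entries of $M_I$ lie in $[-1,1]$. The number of cells is at most $(Cn^{10})^{K(p+q+1)d^2}\le n^D$.

The count does not depend on the coefficients of the polynomials. It is therefore uniform in $\theta_0$ and in the regimes. $\square$

**Proof of the theorem.** Take $C_0=(D+4)/\log2$. Since $h$ is an integer, the intervals (8) for the pair $(\theta_0,\theta)$ are constant on each cell. Choose a representative $\theta^*$ in each cell whose points are separated from $\theta_0$.

For one representative, with intervals $I_1,\dots,I_k$, define the events
$$F_j=\{Z_{I_j}(\theta^*)\ge L_{I_j}(\theta^*)/4\}.$$
Lemmas 2.1 and A.2 and Chebyshev's inequality give $\mathbb P(F_j)\le16c_\eta/h\le1/16$. The event $F_j$ depends only on $\eta_{I_j}$. So for any $J\subset\{1,\dots,k\}$, induction gives
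$$\mathbb P\Big(\bigcap_{j\in J}F_j\Big)\le16^{-|J|}+k\alpha(g).$$
By (7),
$$
\mathbb P(\text{at least $k/2$ of the $F_j$ occur})\le2^k(4^{-k}+k8^{-k})\le2^{1-k}.
$$
The probability that this happens for some representative is at most $n^D2^{1-k}\le1/(2n^2)$. By Markov's inequality, $\|\eta_{(0,n]}\|^2>2dn^3$ also has probability at most $1/(2n^2)$. We work outside these two events.

Let $\theta$ be separated from $\theta_0$, and let $\theta^*$ represent its cell. For every $I$,
$$|Z_I(\theta)-Z_I(\theta^*)|\le dn\varepsilon(2dn^3+1)\le1/2.$$
If $T_{I_j}(\theta_0,\theta)\ge0$, then, because $L_{I_j}(\theta^*)\ge h\ge4$,
$$
Z_{I_j}(\theta^*)\ge\tfrac12L_{I_j}(\theta)-\tfrac12\ge\tfrac12L_{I_j}(\theta^*)-1\ge\tfrac14L_{I_j}(\theta^*).
$$
So $F_j$ occurs. This is the case for fewer than $k/2$ indices, and therefore $\theta_0$ beats $\theta$.

By antisymmetry of $T$, two parameters cannot beat each other. Hence $\theta_0\in\mathcal C_n$, and no point of $\mathcal C_n$ is separated from $\theta_0$. Lemma A.1 gives the bound on $L_n$. $\square$

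### A.3. Proof of Theorem 3.5

By (A1), Theorem 3.4 applies conditionally on the regimes. It is therefore enough to show that, with probability at least $1-n^{-2}$, every $\theta$ with $\ell(\theta,\theta_0)>C_1h\log n/n$ is separated from $\theta_0$.

Let $k_1=\lceil C_2\log n\rceil$. We choose $C_2$, depending only on $(d,p,q,K)$, so that for all $n\ge2$
$$
k_1\ge4k,\qquad 8n^De^{-k_1/512}\le1/(2Kn^2).
$$
Put $m=\lfloor n/(2k_1)\rfloor$.

Fix $s\in\mathcal S$. Let $\tau_1$ be the first visit to $s$, and $\tau_{j+1}$ the first visit to $s$ at or after $\tau_j+m+g$. The words
$$w_j=(\Delta_{\tau_j},\dots,\Delta_{\tau_j+m-1})$$
are iid. Their law $P_s$ is that of $(\Delta_1,\dots,\Delta_m)$ given $\Delta_1=s$.

Hitting times of a finite irreducible chain have geometric tails. So for $n\ge n_0$, outside an event of probability $1/(2n^2)$, the first $k_1$ waiting times are at most $\sqrt n$ for every $s$. Increase $n_0$ so that $k_1(m+2\sqrt n)+1\le n$. The first $k_1$ words then lie in $(0,n]$.

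Let $E_\theta\subset\mathcal S^m$ be the set of words on which $L_m(\theta,\theta_0)\ge h$. Any $k_1$ words can be concatenated into a sequence of regimes of length at most $n$. By Lemma A.3, the family $(E_\theta)$ therefore picks out at most $n^D$ subsets of any $k_1$ words.

For $N$ iid points and a class with shatter coefficient $S$, the Vapnik–Chervonenkis inequality bounds the probability of a uniform deviation above $x$ by $8Se^{-Nx^2/32}$ (Devroye, Györfi and Lugosi, 1996, Theorem 12.5). Thus, outside a further event of probability $1/(2n^2)$,
$$
\sup_{\theta\in\Theta}\Big|\frac1{k_1}\sum_{j=1}^{k_1}\mathbb 1_{[w_j\in E_\theta]}-P_s(E_\theta)\Big|\le\frac14\qquad\text{for every }s.
$$

Now let $\ell(\theta,\theta_0)>(2h+7c_0)/m$. By Lemma 3.3, $P_s(E_\theta)>1/2$ for some $s$. For this $s$, at least $k_1/4\ge k$ of the words belong to $E_\theta$. There are at least $g$ dates between consecutive words, so Lemma A.1 shows that $\theta$ is separated from $\theta_0$. Finally, $(2h+7c_0)/m\le C_1h\log n/n$ for $n\ge n_0$. $\square$

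### A.4. Proofs of Theorem 3.6 and Corollary 3.7

**Proof of Theorem 3.6, Point 1.** Fix the regimes and omit the index $(0,n]$. Let $Q,\tilde Q$ be the forms given by $\Gamma(\theta),\Gamma(\vartheta)$. Let $U$ be the $Q$-orthogonal complement of $W$ in $V(\theta)$, and $\tilde U$ the $\tilde Q$-orthogonal complement of $W$ in $V(\vartheta)$. Choose $U_0$ such that
$$\mathbb R^{dn}=W\oplus U\oplus\tilde U\oplus U_0.$$
Define two centered Gaussian laws $P,\tilde P$ for $X$ by prescribing the forms $x\mapsto\operatorname{Var}(x'X)$ as
$$
Q|_W\oplus Q|_U\oplus\tilde Q|_{\tilde U}\oplus0\qquad\text{and}\qquad
\tilde Q|_W\oplus Q|_U\oplus\tilde Q|_{\tilde U}\oplus0 .
$$

The first form equals $Q$ on $V(\theta)$. So under $P$, the vector of left sides of (1), for $r<t\le n$, has the law of the vector of right sides with iid standard Gaussian errors. Draw $\eta_{(0,n]}$ from its conditional law given that the right sides take this value, and continue with fresh errors after time $n$. This gives a solution for $\theta$ with law $P$. The errors have the same law for every sequence of regimes, so they are independent of the regimes. In the same way, $\tilde P$ is the law of a Gaussian solution for $\vartheta$.

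The two laws differ only on the independent factor corresponding to $W$. Their Hellinger affinity is
$$\prod_i\Big(\frac{2\sqrt{\lambda_i}}{1+\lambda_i}\Big)^{1/2}=\prod_i\{1-\varphi(\lambda_i)\}^{1/4}.$$
The squared total variation distance is at most one minus the squared affinity, which is at most $\sum_i\varphi(\lambda_i)=L_n$. For stationary regimes, average over the regimes and use Jensen's inequality and (4). $\square$

**Proof of Theorem 3.6, Point 2.** Let $\delta=c_1\log n/n$, and take $\lfloor\sqrt n\rfloor$ equally spaced frequencies $\xi_j$ spanning $[\pi/3,2\pi/3]$. Put
$$
a_j(z)=\{1-(1-\delta)e^{i\xi_j}z\}\{1-(1-\delta)e^{-i\xi_j}z\},\qquad
f_j(x)=1+\frac{\delta^2}{|a_j(e^{ix})|^2}.
$$
By the Fejér–Riesz theorem, $f_j/(2\pi)$ is the spectral density of a stationary Gaussian ARMA$(2,2)$ process. Let $\theta_j$ use its coefficients in every regime.

Uniformly for $x\in[0,\pi]$, $|a_j(e^{ix})|^2$ is of the order $\delta^2+(x-\xi_j)^2$. Hence $\int(f_j-1)^2\le C\delta$. Restricting (5) to $|x-\xi_j|\le\delta$ gives $\ell(\theta_j,\theta_l)\ge c_2\delta$ for $j\ne l$ and large $n$. By Proposition 3.2, the sets $\{\theta:\ell(\theta,\theta_j)<c_2\delta/8\}$ are disjoint.

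The covariance matrix $\Sigma_j$ of $n$ observations satisfies $\Sigma_j\ge\mathrm{Id}$. Their Kullback–Leibler divergence from $\mathcal N(0,\mathrm{Id})$ is therefore at most
$$
\frac14\|\Sigma_j-\mathrm{Id}\|_F^2\le\frac n{8\pi}\int_{-\pi}^\pi(f_j-1)^2\le Cc_1\log n .
$$
The regimes carry no information about $j$. By Fano's inequality, every estimator of $j$ has average error probability at least
$$1-\frac{Cc_1\log n+\log2}{\log\lfloor\sqrt n\rfloor}.$$
This exceeds $1/2$ when $c_1$ is small and $n$ is large. The claim follows with $c=c_1c_2/8$. $\square$

**Proof of Corollary 3.7.** Point 1 follows from Theorem 3.5 and the Borel–Cantelli lemma.

For Point 2, choose $\theta$ with $\ell(\theta,\theta_0)\le1/(4n)$ and $\|\Phi(\theta)-\Phi(\theta_0)\|>\rho$. Theorem 3.6 provides two laws within total variation distance $1/2$. An estimate cannot be within $\rho/2$ of both values of $\Phi$, so the two error probabilities sum to at least $1/2$.

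For Point 3, lower semicontinuity and compactness show that $\ell(\cdot,\theta_0)$ is bounded away from zero outside each neighbourhood of $\theta_0$. Point 1 with $\Phi(\theta)=\theta$ then gives consistency. The last assertion is Theorem 3.6 with $\ell=0$. $\square$
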